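# Limits of Deep Filtering: A Two-Thirds Law and the Role of Overlapping Windows

Claude

*Autonomous unpublished manuscript*

***Abstract*—A deep filter is a fully connected neural network trained to map a window of sampled observations to the current state. This article bounds its error from below for each fixed regular switching diffusion with a scalar observation, constant observation noise, and a nondegenerate filter gain. Suppose that the first layer has a rotation-invariant initialization, the learning rate is scalar, and the data are $n$ separated windows of equally spaced samples. Then the excess mean square error over the optimal filter for the window is at least $cn^{-2/3}$. This holds for every network size, sampling step, and number of epochs, and however the learning rate is adapted to losses measured on these data. For linear Gaussian models, a predetermined learning rate schedule attains this order. Separation cannot be dropped: for stationary linear Gaussian models and centered windows, sliding the window along $n$ paths reduces the error to $O(1/n)$. If the network is fed increments, the two-thirds law holds for sliding windows too, in terms of the number of windows, provided the stride divides the window and exceeds a fixed number of samples.**

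***Index Terms*—Deep learning, filtering, lower bound, stochastic approximation, switching diffusion.**

## I. Introduction

This article asks how far a deep filter can be improved by the choice of the neural network (NN), the learning rate (LR), and the sampling step. We prove a lower bound that is uniform in all three choices, show that its order is attained, and identify a change in the training data that overcomes it.

The optimal filter of a switching diffusion is in general infinite dimensional. Deep filtering, introduced by Wang, Yin, and Zhang [12], avoids the filtering equations. One simulates the system, cuts the observation paths into windows, and fits an NN that maps each window to the state at its right end.

### A. Deep Filtering and Adaptive LRs

Qian, Yin, and Zhang [11] couple the stochastic gradient recursion for the weights with a finite-difference recursion for the LR. Under stability conditions, they show that the LR approaches a limit $\rho^*$ and that the mean square error of the weights is $O(\rho^*)$. The network and the window are fixed in that analysis. It leaves open how close the trained filter comes to the optimal one for a given amount of data, and whether a better LR rule would bring it closer.

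A minimax bound would not settle this question. The model is fixed and known to whoever simulates it, so in principle the optimal filter can be computed without data. Any obstruction must come from the training procedure. The one we use is that a fully connected layer is not told which directions of its input space correspond to which sampling times.

### B. Lower Bounds From Symmetry

Ng [9] observed that gradient training of a fully connected NN is rotation invariant and deduced sample-size lower bounds. This idea was developed in [1] and [8]. The closest earlier result is that of Warmuth *et al.* [13], who obtain an excess risk of order $d/n$ for a noisy linear target and a rotationally symmetric design in dimension $d$. They also show that such a bound can fail when the design is not symmetric. Ghosh *et al.* [4] treat logistic labels.

An observation window is far from symmetric. Its covariance is badly conditioned, its law is generally not Gaussian, and the target is a nonlinear filter with no closed form. We use rotations of neighboring frequencies, which change the law of the window only slightly. An integration by parts in the spirit of the van Trees inequality [5] relates their effect to the filter gain.

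The contributions are listed next. They concern scalar observations with constant noise intensity and windows of $m+1$ equally spaced samples. The lower bounds require conditions (A1) and (A2) below and a rotation-invariant training procedure.

1) With $n$ separated windows, the excess error is at least
$$c\big[m^{-2}+\min(m/n,\,n^{-1/2})\big],$$
and hence at least $cn^{-2/3}$ (Theorem 7). The bound holds model by model, and it covers the nonlinear switching model of [11, Example 1].

2) For linear Gaussian models, a linear network with a predetermined LR schedule attains this order for all $m$ and $n$ (Theorem 9). In this setting, adapting the LR or enlarging the network gains at most a constant factor. The best window has about $n^{1/3}$ samples, and finer sampling makes the error larger.

3) Overlap changes the exponent. For stationary linear Gaussian models and centered windows, sliding the window along $n$ paths gives error $O(1/n)$ (Theorem 10).

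4) When the inputs are increments, we prove a lower bound that allows overlap, for all sufficiently large strides dividing $m$ (Theorem 8). Theorem 10 matches it when $n\ge 2m+8$.

Section II describes the model and the loss due to sampling. Section III defines the training procedures. Section IV proves the lower bounds, and Section V gives the examples that attain them. Section VI discusses limitations. Two proofs are deferred to the Appendix.

## II. Filtering of Switching Diffusions From a Window

Let $\alpha(\cdot)$ be a finite-state Markov chain, and consider
$$\begin{cases}dX(t)=f(X(t),\alpha(t))\,dt+\sigma(X(t),\alpha(t))\,dW(t)\\ dY(t)=g(X(t),\alpha(t))\,dt+\sigma_1\,d\widetilde W(t),\qquad Y(0)=0.\end{cases}\tag{1}$$
Here $X(0)$, $\alpha$, and the Brownian motions $W,\widetilde W$ are independent, $Y$ is scalar, and $\sigma_1>0$ is constant. After rescaling $Y$, we take $\sigma_1=1$. Write $g_t=g(X(t),\alpha(t))$.

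Fix $T>0$ and $t_0>0$. The test window is $[t_0,t_0+T]$, and the target $x$ is one component of $X(t_0+T)$. For $m\ge1$, put
$$\eta=T/m,\qquad y_i=Y(t_0+i\eta),\qquad z_i=(y_i-y_{i-1})/\sqrt\eta .$$
The NN input $u$ is one of the following:

- the *raw* window $y=(y_0,\dots,y_m)'$, as in [11];
- the *centered* window $(y_i-\bar y)_{0\le i\le m}$, where $\bar y$ is the mean of the samples;
- the *differenced* window $z=(z_1,\dots,z_m)'$.

Let $\mathcal Y$ be the $\sigma$-algebra generated by $Y$ on the whole test window in the raw case, and by its increments on that window in the other two cases. Define
$$F=\mathbb E[x|\mathcal Y],\quad F_m=\mathbb E[x|u],\quad e=x-F,\quad e_m=x-F_m .$$
For an estimate $\widehat F$ based on $u$ and on independent training data, the excess error is
$$\mathcal R:=\mathbb E|x-\widehat F|^2-\mathbb Ee^2=\|F-F_m\|_2^2+\mathcal E,\qquad \mathcal E:=\mathbb E|\widehat F-F_m|^2. \tag{2}$$
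The excess over the filter that uses the entire past is at least $\mathcal R$.

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and a prime for the transpose. Positive constants $c,C$ may depend on the model and on the fixed time parameters. They never depend on $m$, the amount of data, the stride, or the training procedure. We use two conditions.

**(A1)** The functions $f(\cdot,i)$ and $\sigma(\cdot,i)$ are Lipschitz, and $g(\cdot,i)$ is $C^2$ with derivatives of polynomial growth. All windows lie in $[0,T_1)$, where $T_1\le\infty$, and $\sup_{t<T_1}\mathbb E|X(t)|^p<\infty$ for every $p$.

**(A2)** Let $\Gamma(r)=\operatorname{Cov}(x,g_{t_0+r}\,|\,\mathcal Y)$. Then $P(\Gamma(T)\ne0)>0$, and $P(\Gamma(r)\ne\Gamma(T))>0$ for some $r\in[0,T)$.

The variable $\Gamma(T)$ is the filter gain. Thus (A2) says that the newest observation matters and that the observations are not all weighted equally. The following criterion is proved in the Appendix.

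*Proposition 1:* Assume (A1). Let $X$ be scalar, let $\sigma$ be constant, and let $g(x,i)=Gx$ with $G\neq0$. Then (A2) holds if
$$\|e\|_2\,\|f(X(t_0+T),\alpha(t_0+T))\|_2<\sigma^2 .$$
In particular, (A2) holds for a stationary Ornstein–Uhlenbeck signal. It also holds for the continuous-time model of [11, Example 1], in which $f=\sin(5x\alpha)$, $\sigma=0.7$, $g=2x$, and $\sigma_1=0.2$, whenever $T\ge0.2$.

Under (A1), Itô's formula for switching diffusions [14] writes $g_t$ as a drift plus a martingale. The drift rate and the density of the predictable quadratic variation have bounded moments. So does the quadratic variation over any interval $I\subset[0,T_1)$ of length $T$. The Itô isometry and the Burkholder–Davis–Gundy inequality therefore give, for bounded deterministic $q$,
$$\|g_t\|_8\le C,\quad \Big\|\int_Iq\,dg\Big\|_2\le C\|q\|_{L^2},\quad \Big\|\int_Iq\,dg\Big\|_8\le C\sup|q|. \tag{3}$$

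A bar with subscript $i$ denotes the average over the $i$th sampling cell. Then
$$z_i=d_i+\nu_i,\qquad d_i=\sqrt\eta\,\bar g_i,$$
where the $\nu_i$ are independent standard normal variables, independent of the signal $(X,\alpha)$. We also use the cosine coefficients
$$U_l^m=\frac1{m+1}\sum_{i=0}^my_i\cos\frac{\pi l(i+1/2)}{m+1}.$$
The index $l=0$ is omitted unless the input is raw, so that these are functions of $u$ for $l\le m$.

*Lemma 2:* Assume (A1).

a) For every window and every deterministic $q\in\mathbb R^m$, $\|q'z\|_8\le C|q|$.

b) If $\|V\|_2\le C$, then $h(r)=\mathbb E[Vg_{t_0+r}]$ is absolutely continuous on $[0,T]$, and
$$\sup|h|+\|\dot h\|_{L^2}\le C,\qquad \sum_{i=1}^{m-1}(\bar h_{i+1}-\bar h_i)^2\le C/m .$$

c) Let $G\in L^2$, and suppose that $\mathbb E[eG|\mathcal Y]$ is not almost surely zero. Then there are $k$, $\gamma>0$, and a smooth function $\Phi$ with $|\Phi|\le1$ and bounded gradient such that $\varphi=\Phi((U_l^m)_{l\le k})$ satisfies $\mathbb E[e_m\varphi G]\ge\gamma$ for all large $m$.

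*Proof:* Part a) follows from $|q'd|\le|q||d|$ and $\||d|^2\|_4\le C$.

By (3), $|\int q\,dh|\le C\|q\|_{L^2}$ for step functions $q$. This gives absolute continuity and the bound on $\dot h$. The last bound in b) follows from the Cauchy–Schwarz inequality on pairs of adjacent cells.

For c), the $U_l^m$ converge almost surely to the cosine coefficients $U_l$ of the continuous window, and these generate $\mathcal Y$. Smooth compactly supported functions of finitely many $U_l$ are dense in $L^2(\mathcal Y)$. Hence $F_m\to F$ in $L^2$. Such functions also determine finite signed measures on $\mathcal Y$, so one of them, normalized so that $|\Phi|\le1$, satisfies $\mathbb E[e\,\Phi((U_l)_{l\le k})G]>0$. Now let $m\to\infty$. ∎

First-order accuracy in the sampling step is classical in the approximation of stochastic equations and filters [2], [10]. We need a lower bound for each model, which is proved in the Appendix.

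*Proposition 3:* Under (A1) and (A2), $\|F-F_m\|_2\ge c/m$ for all $m\ge1$.

## III. Training of NN Parameters

The training set $\mathcal D$ consists of windows at deterministic positions on one or more independent paths of (1). These paths are independent of the test path. Each window is sampled and encoded like the test window and is labeled with the state at its right end. Windows used to tune the LR count as training data.

*Definition 4:* A possibly randomized procedure $\widehat F(u;\mathcal D)$ is *rotation invariant* if $\widehat F(Ou;O\mathcal D)$ and $\widehat F(u;\mathcal D)$ have the same law for every fixed $u$, $\mathcal D$, and orthogonal matrix $O$. Here $O\mathcal D$ is obtained by multiplying every input by $O$ and keeping the labels.

Consider a network $\mathcal N(Bu,\vartheta)$ with first-layer matrix $B$ and arbitrary further layers. The vector $\vartheta$ contains all other parameters, including the biases. With $\theta=(B,\vartheta)$, the training recursion is
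$$\theta_{k+1}=\theta_k-\rho_k\nabla J_k(\theta_k), \tag{4}$$
where $J_k$ is the loss on a batch whose indices are chosen independently of the data. Windows may be reused any number of times. In [11], the LR is held fixed during an epoch and then updated by
$$\rho\leftarrow\rho-\varepsilon\,\frac{\chi(\rho+\delta)-\chi(\rho-\delta)+\varpi}{2\delta}, \tag{5}$$
where $\chi$ is a measured loss and $\varpi$ is noise.

The next fact is the observation of [9], with the LR rule included in the induction.

*Proposition 5:* Suppose that $B_0$ is independent of $\vartheta_0$ and that $B_0O$ has the law of $B_0$ for every orthogonal $O$. This holds for i.i.d. centered Gaussian entries. Suppose also that each $\rho_k$ is a function of independent noise and of losses and inner products of gradients, computed on $\mathcal D$ at the iterates so far or at trial points reached from them by such gradient steps. Then the trained network is rotation invariant. This includes (5) whenever $\chi$ is computed in this way.

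*Proof:* Replace every input $u$ by $Ou$, and $B_0$ by $B_0O'$. The products $Bu$ do not change. The gradient in $B$ is multiplied by $O'$ on the right. The gradient in $\vartheta$, the losses, and the inner products do not change. By induction, the LRs are the same and $B_k$ becomes $B_kO'$. The prediction is therefore unchanged. ∎

## IV. Lower Bounds for the Trained Filter

### A. An Integration by Parts

Let $\mathcal S$ be the $\sigma$-algebra generated by all the signal paths. Collect the coordinates of the test and training inputs, without repetition, in a vector $\mathbf u$. Centered windows are regarded as elements of the zero-mean subspace. In the designs below, $\mathbf u$ has a nondegenerate Gaussian density $p\,\widetilde p$ given $\mathcal S$, where $p$ refers to the test input and $\widetilde p$ to the training inputs.

A *rotation flow* is a one-parameter group of orthogonal maps of $\mathbf u$ under which all inputs are multiplied by the same orthogonal matrix. Given finitely many flows, let $D_j$ be the derivative along the $j$th, and put
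$$S_j=D_j\log p,\qquad \widetilde S_j=D_j\log\widetilde p .$$

*Lemma 6:* Let $\psi_j$ be a function of the test input that is $C^1$ along the $j$th flow. Assume that $\psi_j,S_j\in L^4$ and $D_j\psi_j,\widetilde S_j\in L^2$. Then every rotation-invariant procedure satisfies
$$\Big|\sum_j\mathbb E[e_m\psi_jS_j]\Big|\le\sqrt{\mathcal E}\,\Big(\Big\|\sum_jD_j\psi_j\Big\|_2+\Big\|\sum_j\psi_jS_j\Big\|_2+\Big\|\sum_j\psi_j\widetilde S_j\Big\|_2\Big). \tag{6}$$

*Proof:* We may assume $\mathcal E<\infty$. Average $\widehat F$ over its internal randomness, and set it to zero where the average does not exist. This does not increase $\mathcal E$. The labels and $x$ are $\mathcal S$-measurable, so $x-\widehat F$ is now constant along every flow.

The flow preserves Lebesgue measure. Hence $\int(x-\widehat F)\,\psi_jp\widetilde p\,d\mathbf u$ is unchanged when $\psi_jp\widetilde p$ is composed with the flow. Write the change in $\psi_jp\widetilde p$ as the integral of its derivative along the flow. Fubini's theorem, which applies by the moment assumptions, gives
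$$\mathbb E\big[(x-\widehat F)(D_j\psi_j+\psi_jS_j+\psi_j\widetilde S_j)\big]=0 .$$
Substitute $x-\widehat F=e_m-(\widehat F-F_m)$. Since $\mathbb E[e_m|u]=0$ and $\widetilde S_j$ is independent of the test path,
$$\mathbb E[e_mD_j\psi_j]=\mathbb E[e_m\psi_j\widetilde S_j]=0.$$
Summing over $j$ and applying the Cauchy–Schwarz inequality proves (6). ∎

### B. Separated Windows

Training windows are called *separated* if those on the same path have disjoint interiors. For raw inputs we also require each window to begin at least a fixed time $\tau>0$ after the end of the preceding window on its path, or after time $0$ if it is the first. Independent copies of the test window are separated. No mixing condition is imposed on windows from the same path.

*Theorem 7:* Assume (A1) and (A2), and let the inputs be raw or centered. There is a $c>0$ such that, for all $m,n\ge1$, every rotation-invariant procedure trained on $n$ separated windows satisfies
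$$\mathcal R\ge c\Big[\frac1{m^2}+\min\Big(\frac mn,\frac1{\sqrt n}\Big)\Big]. \tag{7}$$
In particular, $\mathcal R\ge cn^{-2/3}$ for every $m$.

*Proof:* *Step 1: Coordinates.* For $1\le j\le m$, let
$$v_j(i)=\sqrt{\tfrac2{m+1}}\cos\tfrac{\pi j(i+1/2)}{m+1},\quad w_j(i)=\sqrt{\tfrac2{m+1}}\sin\tfrac{\pi ji}{m+1},\quad \omega_j=2\sin\tfrac{\pi j}{2(m+1)} .$$
The $v_j$ form an orthonormal basis of the zero-mean vectors in $\mathbb R^{m+1}$. The $w_j$ form an orthonormal basis of $\mathbb R^m$, and $v_j(i-1)-v_j(i)=\omega_jw_j(i)$. Therefore
$$Z_j:=w_j'z=-\omega_j\,v_j'y/\sqrt\eta=b_j+N_j,$$
where $b_j=w_j'd$ and the $N_j=w_j'\nu$ are independent standard normal variables. Put
$$\kappa_j=\frac{\sqrt\eta\,v_j(0)}{\omega_j}=\sqrt{\frac{\eta}{2(m+1)}}\cot\frac{\pi j}{2(m+1)} .$$
The $\kappa_j$ are positive and decreasing, with $\kappa_j\le C/j$, and $\kappa_j\ge c/j$ for $j\le m/2$. The end samples are
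$$y_0=\bar y-\sum_j\kappa_jZ_j,\qquad y_m=\bar y-\sum_j(-1)^j\kappa_jZ_j. \tag{8}$$
For any $a\in\mathbb R^m$, summation by parts gives
$$\sqrt\eta\,w_j'a=\kappa_j\big(a_1-(-1)^ja_m\big)+\frac{\sqrt\eta}{\omega_j}\sum_{i=1}^{m-1}v_j(i)(a_{i+1}-a_i). \tag{9}$$
Note that $\sqrt\eta\,|v_j(i)|/\omega_j\le C/j$. When $a_i=\bar g_i$, the last term of (9) equals $\int q\,dg$ for a piecewise linear $q$ with $\sup|q|\le C/j$. By (3),
$$\|b_j\|_8\le C/j. \tag{10}$$
The same estimate holds in every training window.

*Step 2: Flows.* Apply Lemma 2c) with $G=g_{t_0+T}$ to obtain $k,\gamma,\varphi$. Let $m$ be large and let $M$ be an integer with $k<M\le m/4$. In Steps 2–4, $j$ ranges over $M<j\le2M$.

The $j$th flow rotates every input in the plane of $v_{j-1}$ and $v_j$, with generator $v_jv_{j-1}'-v_{j-1}v_j'$. It fixes $\bar y$ and $\varphi$, and it moves only two of the $Z_l$:
$$D_jZ_j=r_jZ_{j-1},\qquad D_jZ_{j-1}=-Z_j/r_j,\qquad r_j=\frac{\omega_j}{\omega_{j-1}}\in\Big[1,1+\frac1M\Big].$$
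For a raw input,
$$\log p=\text{const}-\frac12\sum_l(Z_l-b_l)^2-\frac1{2t_0}\Big(y_0-\int_0^{t_0}g_t\,dt\Big)^2 .$$
For a centered input the last term is absent. Set $\zeta=\widetilde W(t_0)/t_0$ in the raw case and $\zeta=0$ in the centered case, and let $\beta_l=b_l+\kappa_l\zeta$. By (8),
$$S_j=r_j\beta_jZ_{j-1}-r_j^{-1}\beta_{j-1}Z_j-(r_j-r_j^{-1})Z_{j-1}Z_j. \tag{11}$$
Together with (10), this gives $\|S_j\|_4\le C/M$.

The increments inside one training window contribute to $\widetilde S_j$ a term of the form
$$r_j^{-1}b_jN_{j-1}-r_jb_{j-1}N_j-(r_j-r_j^{-1})N_{j-1}N_j .$$
Given $\mathcal S$, these $n$ terms are independent and centered. Each has $L^2$ norm at most $C/M$.

For raw inputs, $\widetilde p$ also has one factor for the increment $\Delta$ of $Y$ over the gap preceding each window. If the gap has length $\ell\ge\tau$, this factor contributes $-(\Delta\widetilde W/\ell)D_j\Delta$, where $\Delta\widetilde W$ is the noise increment over the gap. By (8), $D_j\Delta$ is a combination of at most four $Z$ variables with coefficients $O(1/M)$. The gap noises are independent of one another, of $\mathcal S$, and of all the $Z$ variables. So these contributions are also orthogonal, with $L^2$ norms at most $C/M$. Consequently,
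$$\mathbb E\widetilde S_j^{\,2}\le Cn/M^2. \tag{12}$$

*Step 3: The right side of (6).* Take $\psi_j=(-1)^{j+1}\varphi Z_{j-1}$. Lemma 2a) gives $\|\sum D_j\psi_j\|_2\le C\sqrt M$. Hölder's inequality gives $\|\sum\psi_jS_j\|_2\le C$. Conditioning on the training paths and using Lemma 2a) and (12), we obtain
$$\Big\|\sum_j\psi_j\widetilde S_j\Big\|_2^2\le C\sum_j\mathbb E\widetilde S_j^{\,2}\le Cn/M .$$
The right side of (6) is therefore at most $C\sqrt{\mathcal E\,(M+n/M)}$.

*Step 4: The left side of (6).* The last term of (11) is a function of $u$, so it contributes nothing. The sum on the left of (6) is thus
$$\mathbb E\Big[e_m\varphi\sum_j(-1)^{j+1}\big(r_j\beta_jZ_{j-1}^2-r_j^{-1}\beta_{j-1}Z_{j-1}Z_j\big)\Big].$$
Replacing $r_j$ by $1$ and each $Z$ by the corresponding $N$ changes each summand by $O(M^{-2})$ in $L^2$. The $N_l$ are independent of $(\mathcal S,\zeta)$. Hence the variables $\beta_j(N_{j-1}^2-1)$ and $\beta_{j-1}N_{j-1}N_j$ are mutually orthogonal, with norms $O(1/M)$. It follows that
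$$\sum_j\mathbb E[e_m\psi_jS_j]=\sum_j(-1)^{j+1}\mathbb E[e_m\varphi\beta_j]+O(M^{-1/2}). \tag{13}$$

Let $h(r)=\mathbb E[e_m\varphi g_{t_0+r}]$, so that $h(T)\ge\gamma$. By (9),
$$\mathbb E[e_m\varphi\beta_j]=(-1)^{j+1}\kappa_j\bar h_m+\kappa_j\big(\bar h_1+\mathbb E[e_m\varphi\zeta]\big)+\frac{\sqrt\eta}{\omega_j}\sum_{i=1}^{m-1}v_j(i)(\bar h_{i+1}-\bar h_i).$$
In (13), the second term produces an alternating sum of size $O(1/M)$. By Bessel's inequality and Lemma 2b), the third contributes at most
$$\Big(\sum_j\frac{\eta}{\omega_j^2}\Big)^{1/2}\Big(\frac Cm\Big)^{1/2}\le CM^{-1/2}.$$
The first contributes $\bar h_m\sum_j\kappa_j$. Here $\sum_j\kappa_j\ge c$, and $\bar h_m\ge\gamma/2$ for large $m$ by Lemma 2b). So (13) is bounded below by a positive constant once $M$ is at least some $M_0$.

*Step 5: Choice of $M$.* We have shown that, for some $m_0\ge4M_0$,
$$\mathcal E\ge\frac{c}{M+n/M}\qquad\text{whenever } m\ge m_0\text{ and } M_0\le M\le m/4 .$$
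The choice $M=\min\{\lfloor m/4\rfloor,\max(M_0,\lceil\sqrt n\rceil)\}$ gives $\mathcal E\ge c\min(m/n,n^{-1/2})$. With (2) and Proposition 3, this proves (7) for $m\ge m_0$. For $m<m_0$, Proposition 3 alone suffices.

Finally, the first term in the bracket of (7) is at least $n^{-2/3}$ when $m\le n^{1/3}$, and the second is at least $n^{-2/3}$ otherwise. ∎

### C. Overlapping Windows

Let $s$ divide $m$. A design has *stride* $s$ if every training window starts at a multiple of $s\eta$. The *sliding design* uses $n$ independent paths. On each it takes the $m/s$ windows starting at $0,s\eta,\dots,T-s\eta$, so it contains $N=nm/s$ windows.

The flows of Theorem 7 are not available here, because they would assign different values to a sample shared by two windows. For differenced inputs we can instead rotate within blocks of $s$ increments.

*Theorem 8:* Assume (A1) and (A2), and let the inputs be differenced. There are $s_0$ and $c>0$ with the following property. Suppose that the design has stride $s\ge s_0$ and that the union of its windows has length $L$, summed over the paths. Then every rotation-invariant procedure satisfies
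$$\mathcal R\ge c\big[m^{-2}+\min(1,s/L)\big].$$
For the sliding design, $\mathcal R\ge c[m^{-2}+\min(1,s/n)]$, and hence $\mathcal R\ge cN^{-2/3}$.

*Proof:* *Step 1: Flows.* Cut the test window and the covered parts of the training paths into blocks of $s$ increments. For $2\le j\le s$, let the $j$th flow rotate coordinates $j-1$ and $j$ of every block. Every window is a union of blocks, so this is a rotation flow.

Let $I_j=\{i\le m:i\equiv j\pmod s\}$. For $i\in I_j$ we have $D_jz_i=z_{i-1}$ and $D_jz_{i-1}=-z_i$. Hence
$$S_j=\sum_{i\in I_j}(d_i\nu_{i-1}-d_{i-1}\nu_i).$$
The variable $\widetilde S_j$ is the same kind of sum over the $L/(s\eta)$ training blocks. Both are centered Gaussian given $\mathcal S$. By (3),
$$\|S_j\|_4\le Cs^{-1/2},\qquad \mathbb E\widetilde S_j^{\,2}\le CL/s .$$

*Step 2: The right side of (6).* Take $\varphi$ and $h$ as in the proof of Theorem 7, and put
$$\psi_j=\varphi Q_j,\qquad Q_j=\sqrt\eta\sum_{i\in I_j}\bar h_iz_{i-1}.$$
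Each argument $U_l^m$ of $\Phi$ is linear in $z$ with coefficients $O(\sqrt\eta)$. Lemma 2a) therefore gives $\|Q_j\|_4+\|D_j\varphi\|_4\le Cs^{-1/2}$ and $\|\sum_jD_jQ_j\|_2\le C$. Thus the first two norms in (6) are bounded by $C$.

The same lemma gives $\|\sum_ja_jQ_j\|_2^2\le C|a|^2/s$ for deterministic $a$. Conditioning on the training paths shows that the third norm is at most $C\sqrt{L/s}$.

*Step 3: The left side of (6).* Let $Q_j^0$ be $Q_j$ with $z$ replaced by $\nu$. Then $\|Q_j-Q_j^0\|_4\le C/s$, and
$$\mathbb E[Q_j^0S_j|\mathcal S]=\sqrt\eta\sum_{i\in I_j}\bar h_id_i .$$
The products $Q_j^0S_j$ have $L^2$ norms at most $C/s$. Two of them are independent given $\mathcal S$ when their indices differ by at least two. Their sum is therefore within $O(s^{-1/2})$ of its conditional mean in $L^2$. Since $\mathbb E[e_m\varphi d_i]=\sqrt\eta\,\bar h_i$, we obtain
$$\sum_j\mathbb E[e_m\psi_jS_j]=\eta\sum_{i=1}^m\bar h_i^2+O(s^{-1/2}).$$
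The indices $i\equiv1\pmod s$, which belong to no $I_j$, account for only $O(1/s)$ of the sum on the right.

By $h(T)\ge\gamma$ and Lemma 2b), $h\ge\gamma/2$ on an interval of fixed length. So the last display is bounded below by a positive constant when $m\ge s\ge s_0$. Lemma 6 now gives $\mathcal E\ge c/(1+L/s)$, and the first assertion follows from (2) and Proposition 3. For the sliding design, use $L\le2nT$ and $s/n=m/N$. ∎

## V. Examples

In this section the model is *linear Gaussian*: there is no switching, $f$ and $g$ are linear, $\sigma$ is constant, and $X(0)$ is centered Gaussian. Condition (A1) then holds for every finite $T_1$.

Because $\widetilde W$ is independent of the signal, the $L^2$ norm of $aY(t_0)+\int_0^Tk(r)\,dY(t_0+r)$ is comparable to $|a|+\|k\|_{L^2}$. These variables thus form a closed space, and $F$ belongs to it, with $a=0$ unless the input is raw. Orthogonality of $e$ to the increments of $Y$ gives $k(r)=\mathbb E[eg_{t_0+r}]$. Replacing $k$ by its cell averages and using Lemma 2b) and the Poincaré inequality, we get
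$$\|F-F_m\|_2\le C/m. \tag{14}$$
The same orthogonality argument gives
$$F_m=a_my_0+\sqrt\eta\sum_{i=1}^m\bar h_iz_i,\qquad |a_m|\le C,\quad h(r)=\mathbb E[e_mg_{t_0+r}], \tag{15}$$
where $a_m=0$ unless the input is raw.

### A. Example 1: A Predetermined LR Attains the Bound

Let the input be raw or centered, and put $\phi=u/\sqrt{m+1}$. Given independent copies $(\phi^k,x^k)$ of $(\phi,x)$, train the linear network $\theta'\phi$ by
$$\theta_{k+1}=\theta_k+\rho_k(x^k-\theta_k'\phi^k)\phi^k,\qquad \theta_0=0,$$
with
$$\rho_k=\bar\rho\,\frac{k_0}{k_0+k}\Big(1-\frac kn\Big)^2,\qquad k_0=Am^2,\qquad 0\le k<n. \tag{16}$$
This procedure is covered by Proposition 5. Horizon-dependent schedules for least squares were studied in [3]. The power-decay factor is taken from Li *et al.* [7], who obtain the rate $n^{-1/2}$ under related spectral conditions. The additional factor in (16) serves to cover all $m$ and $n$.

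*Theorem 9:* For a linear Gaussian model there are $\bar\rho,A,C>0$ such that, for all $m,n\ge1$, the estimate $\widehat F=\theta_n'\phi$ satisfies
$$\mathcal R\le C\big[m^{-2}+\min(m/n,\,n^{-1/2})\big].$$
For $m=\lceil n^{1/3}\rceil$, this gives $\mathcal R\le Cn^{-2/3}$.

*Proof:* *Step 1: Spectral estimates.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H=\mathbb E\phi\phi'$ on the input space. We have $\operatorname{tr}H\le C$. Also $v_j'\phi=-\sqrt{\eta/(m+1)}\,Z_j/\omega_j$. By Lemma 2a), the quadratic form of $H$ is at most $C/j^2$ on unit vectors in the span of $v_j,\dots,v_m$. Moreover, the precision matrix of $u$ given the signal has norm at most $1/t_0+4/\eta$. Hence
$$\lambda_j\le C/j^2,\qquad \lambda_{\min}\ge c/m^2 .$$
Choose $\bar\rho$ and $A$ so that $\bar\rho\operatorname{tr}H\le1/2$ and $\lambda_{\min}\bar\rho k_0\ge64$ for all $m$.

Write $F_m=(\theta^*)'\phi$. By (8), (9), (15), and Lemma 2b), $F_m=a_m\bar y+\sum_jf_jZ_j$ with $|f_j|\le C/j$. Keeping the terms with $j\le M$ gives a vector $\theta^{(M)}$ with
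$$|\theta^{(M)}|^2\le CM,\qquad |H^{1/2}(\theta^{(M)}-\theta^*)|^2\le C/M .$$
Let $\theta_j^*$ be the coordinates of $\theta^*$ in an eigenbasis of $H$. For all $R>0$,
$$\sum_j\lambda_j(\theta_j^*)^2e^{-\lambda_jR}\le\frac{Ce^{-\lambda_{\min}R/2}}{R^{1/2}},\qquad \sum_j\lambda_j^2e^{-\lambda_jR}\le\frac{Ce^{-\lambda_{\min}R/2}}{R^{3/2}}. \tag{17}$$
To see this, first extract the factor $e^{-\lambda_{\min}R/2}$. For $R<1$ the remaining sums are bounded by $C$. For $R\ge1$, the first is at most $C/M+CM/R$, and we take $M=\lceil\sqrt R\rceil$. The second is at most $C\sum_j\min(j^{-4},R^{-2})$.

*Step 2: Second moments.* Let $V_j(k)$ be the mean square of the $j$th eigencoordinate of $\theta_k-\theta^*$, and let $\mathcal E_k=\sum_j\lambda_jV_j(k)$. The residual $e_m$ is independent of $\phi$. The Gaussian fourth-moment formula gives
$$V_j(k+1)=(1-2\rho_k\lambda_j+2\rho_k^2\lambda_j^2)V_j(k)+\rho_k^2\lambda_j(\mathbb Ee_m^2+\mathcal E_k).$$
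The first factor is at most $1-\rho_k\lambda_j$. By induction, $V_j(k)\le V_j(0)+\bar\rho\max_{l<k}(\mathbb Ee_m^2+\mathcal E_l)$, and so $\mathcal E_k\le2\mathcal E_0+\mathbb Ee_m^2\le C$. Put $R_k=\sum_{l=k}^{n-1}\rho_l$. Iterating the recursion and using $\rho_k\lambda_j\le1/2$, we get
$$\mathcal E_n\le\sum_j\lambda_j(\theta_j^*)^2e^{-\lambda_jR_0}+C\sum_{k<n}\rho_k^2\sum_j\lambda_j^2e^{-\lambda_jR_k}. \tag{18}$$

*Step 3: The schedule.* Let $\varrho=\bar\rho k_0/(k_0+n)$. Then $R_k\ge\varrho(n-k)^3/(3n^2)$.

For $k\ge n/2$ we have $\rho_k\le2\varrho(1-k/n)^2$. By (17), these indices contribute to (18) at most
$$C\sqrt\varrho\,n^{-1}\sum_{r=1}^nr^{-1/2}\le C\sqrt{\varrho/n}.$$
For $k<n/2$ we have $R_k\ge\varrho n/24$. Summing (16) over $k\le l\le3n/4$ also gives
$$R_k\ge\frac{\bar\rho k_0}{16}\log\frac{k_0+3n/4}{k_0+k},\qquad\text{so}\qquad e^{-\lambda_{\min}R_k/2}\le2\Big(\frac{k_0+k}{k_0+n}\Big)^2 .$$
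These indices therefore contribute at most $Cn\varrho^2(\varrho n)^{-3/2}=C\sqrt{\varrho/n}$. The first term of (18) is at most $C\varrho^2(\varrho n)^{-1/2}\le C\sqrt{\varrho/n}$.

Finally, $\sqrt{\varrho/n}\le C\min(m/n,n^{-1/2})$. The theorem follows from (2) and (14). ∎

### B. Example 2: Sliding Windows

Now let $X$ be stationary, and let the inputs be centered or differenced. Fit a linear network by least squares on all windows of the sliding design. This fit is rotation invariant. It is the limit of (4) with full batches and a sufficiently small constant LR.

*Theorem 10:* Consider a stationary linear Gaussian model with centered or differenced inputs. For every divisor $s$ of $m$ and every $n\ge2m+8$, the least squares fit on the sliding design satisfies
$$\mathcal R\le C(m^{-2}+s/n).$$
For $s=1$, $m=\lceil\sqrt n\rceil$, and large $n$, this gives $\mathcal R\le C/n$.

*Proof:* Least squares predictions do not change under an invertible linear change of input coordinates, so we work with $z$. By stationarity, every training pair has the law of $(z,x)$.

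Let $q=m/s$ and $H=\mathbb Ezz'\succeq I$. Let $\widehat H$ and $\xi$ be the averages of $zz'$ and $e_mz$ over the $nq$ training windows. If $\mu$ is the least eigenvalue of $H^{-1/2}\widehat HH^{-1/2}$, then
$$\mathcal E=\mathbb E|H^{1/2}\widehat H^{-1}\xi|^2\le\mathbb E[\mu^{-2}|\xi|^2]\le\|\mu^{-2}\|_2\sum_{i=1}^m\|\xi_i\|_4^2. \tag{19}$$

The matrix $H^{-1/2}\widehat HH^{-1/2}$ is the average of $q$ matrices, one for each starting time. Each has the law of $GG'/n$, where $G$ is an $m\times n$ standard Gaussian matrix. The least eigenvalue is concave, so $\mathbb E\mu^{-4}\le\mathbb E\lambda_{\min}(GG'/n)^{-4}$. For $n-m\ge4$ and $t\ge1$, the pseudoinverse of $G$ satisfies [6, Prop. 10.4]
$$P\Big(\|G^\dagger\|\ge\frac{\mathrm e\sqrt n}{n-m+1}\,t\Big)\le t^{-(n-m+1)} .$$
Since $n\ge2m+8$, it follows that $\mathbb E\mu^{-4}\le C$.

Next, $\xi_i$ is the average of $n$ independent centered variables of the form $a'b/q$. Here $a$ lists the residuals of the $q$ windows on one path, and $b$ lists their $i$th increments. For jointly Gaussian centered vectors with covariance blocks $\Sigma_a,\Sigma_b,\Sigma_{ab}$,
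$$\operatorname{Var}(a'b)=\operatorname{tr}(\Sigma_a\Sigma_b)+\operatorname{tr}(\Sigma_{ab}^2)\le2\|\Sigma_b\|\operatorname{tr}\Sigma_a .$$
The inequality uses $\Sigma_{ab}\Sigma_{ab}'\preceq\|\Sigma_b\|\Sigma_a$. We have $\operatorname{tr}\Sigma_a\le Cq$. The entries of $b$ are distinct increments in an interval of length $T$, so $\|\Sigma_b\|\le C$ by Lemma 2a). Hence $\mathbb E\xi_i^2\le C/(nq)$.

Since $\xi_i$ is a quadratic polynomial in Gaussian variables, hypercontractivity gives $\|\xi_i\|_4\le3\|\xi_i\|_2$. Thus (19) yields $\mathcal E\le Cm/(nq)=Cs/n$. Now apply (2) and (14). ∎

*Remark 11:* Take a stationary Ornstein–Uhlenbeck signal, centered inputs, and $n$ paths of length $2T$. These paths contain at most $2n$ separated windows. By Proposition 1 and Theorem 7, any procedure of Proposition 5 trained on such windows has error at least $cn^{-2/3}$. A linear network trained on the sliding windows of the same paths has error $O(1/n)$. For differenced inputs, $s\ge s_0$, and $n\ge2m+8$, Theorems 8 and 10 show that the best rotation-invariant error on the sliding design has exact order $m^{-2}+s/n$.

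## VI. Further Remarks

1) Theorem 7 is consistent with the $O(\rho^*)$ estimate of [11], which concerns the weights of one fixed network. It shows that excess error $\delta$ requires at least $c\delta^{-3/2}$ separated windows, however the constants in (5) are chosen.

2) The experiments in [11] use raw windows with stride one. Neither lower bound covers that design. Remark 11 shows, for centered stationary windows, that such overlap can improve the exponent in the number of paths, which no LR rule of Proposition 5 can do.

3) Coordinatewise methods such as Adam, initializations that are not rotation invariant, and convolutional or recurrent first layers fall outside Proposition 5. Unequally spaced samples are not treated.

4) The matching upper bounds are proved only for linear Gaussian models. They show that the exponents in Theorems 7 and 8 cannot be improved under (A1) and (A2). For a particular nonlinear model, the best error attainable by gradient training may be larger.

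## Appendix

*Proof of Proposition 1:* Let $t=t_0+T$ and $\Delta W=W(t)-W(t-\delta)$. Define $Y^\circ$ like $Y$, but with the drift frozen at $g_{t-\delta}$ on $[t-\delta,t]$. Then $Y^\circ$ on $[0,t]$ is independent of $\Delta W$.

Condition on the signal and on $W$, and apply the Cameron–Martin formula. The relative entropy of the law of $(\Delta W,Y)$ with respect to that of $(\Delta W,Y^\circ)$ is at most
$$\frac12\,\mathbb E\int_{t-\delta}^t(g_r-g_{t-\delta})^2dr=O(\delta^2).$$
The second law is a product, so the mutual information of $\Delta W$ and $\mathcal Y$ is $O(\delta^2)$. A law with mean $a$ has relative entropy at least $a^2/(2\delta)$ with respect to $N(0,\delta)$. Therefore $\|\mathbb E[\Delta W|\mathcal Y]\|_2=O(\delta^{3/2})$, and so $\mathbb E[F\Delta W]=O(\delta^{3/2})$.

Also $\mathbb E[X(t)\Delta W]=\sigma\delta+O(\delta^{3/2})$. It follows that
$$\mathbb E\big[e\,(X(t)-X(t-\delta))\big]=\delta\big(\sigma^2+\mathbb E[e\,f(X(t),\alpha(t))]\big)+o(\delta),$$
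which is positive for small $\delta$. Thus $\mathbb E\Gamma(T-\delta)\ne\mathbb E\Gamma(T)$. In particular $e\ne0$, so $\mathbb E\Gamma(T)=G\,\mathbb Ee^2\ne0$. This proves (A2).

For a stationary Ornstein–Uhlenbeck signal with $f=-ax$, we have $\|e\|_2\|f\|_2\le a\,\mathbb EX(t)^2=\sigma^2/2$.

For [11, Example 1], in its original scaling, compare $F$ with the estimate $(Y(t)-Y(t-\delta))/(2\delta)$ at $\delta=0.2$. Since $|f|\le1$,
$$\|e\|_2\le\frac\delta2+\Big(\frac{\sigma^2\delta}3+\frac{\sigma_1^2}{4\delta}\Big)^{1/2}<0.39<0.49=\sigma^2 .\qquad∎$$

*Proof of Proposition 3:* Apply Lemma 2c) with $G=g_{t_0+T}-g_{t_0+r}$, where $r$ is as in (A2). For large $m$, the function $h(\cdot)=\mathbb E[e_m\varphi g_{t_0+\cdot}]$ has oscillation at least $\gamma$.

Let $q=h-\bar h_i$ on the $i$th cell $I_i$. Since $q$ vanishes somewhere in each cell,
$$\sup_{I_i}q^2\le2\|q\|_{L^2(I_i)}\|\dot h\|_{L^2(I_i)}.$$
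Therefore
$$\gamma\le2\sum_i\sup_{I_i}|q|\le2\big(2m\|q\|_{L^2}\|\dot h\|_{L^2}\big)^{1/2},$$
and Lemma 2b) gives $\|q\|_{L^2}\ge c/m$.

Let $\Xi=\varphi\int_0^Tq(r)\,dY(t_0+r)$. It is $\mathcal Y$-measurable, and $\|\Xi\|_2\le C\|q\|_{L^2}$. Because $q$ has mean zero on every cell, $\int q\,d\widetilde W$ is independent of the signal and $u$ jointly. Hence
$$\mathbb E[(F-F_m)\Xi]=\mathbb E[e_m\Xi]=\int_0^Tqh\,dr=\|q\|_{L^2}^2 .$$
The Cauchy–Schwarz inequality gives $\|F-F_m\|_2\ge c/m$ for large $m$. The finitely many remaining values of $m$ follow from $\|F-F_m\|_2\ge\|F-F_{km}\|_2$ for integers $k\ge1$. ∎
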